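# Sharp limits on regret and day-to-day fluctuation in a departure time choice game with atomic users

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how small the tolerance of an approximate equilibrium can be in the departure time choice game of Satsukawa, Wada and Iryo. In that game, $P$ identical atomic users with a piecewise linear schedule delay cost share a bottleneck with headway $h$. The known pure equilibrium reproduces the fluid trip cost with tolerance $(1+\gamma)h$, where $\gamma$ is the lateness penalty. We work in continuous time and measure the root mean squared error (RMSE) of trip costs about the fluid cost. As $P\to\infty$, the smallest tolerance compatible with an RMSE of $O(h)$ is $(1+\gamma)h$ for pure strategies, $(1+\gamma)h/2$ for mixed strategies and $h/2$ for correlated strategies. Below the last threshold we determine the trade-off up to constant factors: for large $P$ and $hP^{-1/4}\le\epsilon\le h/2$, the smallest RMSE of a correlated $\epsilon$-equilibrium, plus $h$, is of order $h+(h-2\epsilon)\sqrt P$. The lower bound holds for every $\epsilon\ge0$ and every sequence of days, so it constrains all day-to-day dynamics. Finally, under a tail condition on the trip costs, the dispersion of departure counts in short intervals is asymptotically at least $1-2\epsilon/h$ times that of a Poisson stream, and this constant is attained.

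**Keywords:** Departure time choice, Atomic users, Epsilon-Nash equilibrium, Correlated equilibrium, Regret, Lower bound

## 1. Introduction

### 1.1. Background and purpose

Two things are expected of a traffic state that persists. It should look much the same from one day to the next, and its users should have little to gain by acting differently. The fluid equilibrium of the departure time choice (DTC) problem of Vickrey (1969) meets both requirements exactly, although many adjustment processes fail to find it.

Satsukawa et al. (2024) obtained global convergence by treating users as atoms. They constructed a time profile $\mathbf s^e$ in which every user pays the fluid equilibrium cost $\rho$, together with dynamics that reach it from any initial state. The profile is an $\epsilon$-Nash equilibrium for $\epsilon=(1+\gamma)h$, where $h=m/\mu$ is the user size divided by the capacity. Their dynamics rest at $\mathbf s^e$ because users consult interpolated cost forecasts, which do not reveal the remaining gain.

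This leaves open how far the tolerance can be lowered. One could choose another profile, let users randomise, or let an operator recommend departure times. One could also use a learning rule that removes regret over time. None of these can be ruled out by examining dynamics one at a time.

We therefore study all probability distributions over time profiles. These include the empirical distribution of any sequence of days. Let $Z$ be the RMSE of the trip costs about $\rho$, the quantity with which Satsukawa et al. monitor convergence.

This study makes three contributions. First, we find the smallest tolerance compatible with $Z=O(h)$ as $P\to\infty$:

| Strategies | Critical tolerance | Below it, by a fixed fraction |
|---|---|---|
| Pure | $(1+\gamma)h$ | no equilibrium exists |
| Mixed | $(1+\gamma)h/2$ | $Z=\Omega(h\sqrt P)$ |
| Correlated | $h/2$ | $Z=\Omega(h\sqrt P)$ |

Second, we prove for every distribution that the mean regret of the users is at least $h/2-K(Z+h)/\sqrt P$, where $K$ depends only on the schedule penalties. An explicit construction matches the resulting bound on $Z+h$ up to a constant factor, for large $P$ and $\epsilon\ge hP^{-1/4}$.

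Third, we give a version of the trade-off with an exact constant. If large cost errors are rare, the dispersion index of short-interval departure counts is asymptotically at least $1-2\epsilon/h$, and this value is attained. Users with negligible regret must then be at least as irregular as a Poisson stream, however they are coordinated.

After the literature review, Section 2 sets out the game. Section 3 treats pure and mixed strategies, and Section 4 establishes the trade-off. Section 5 gives a numerical example and Section 6 concludes. Detailed proofs are in the appendices.

### 1.2. Literature review

Three lines of work are relevant: disequilibrium analysis, equilibria with finitely many users, and correlation and learning.

Non-convergence in the fluid model has been shown for particular dynamics by Iryo (2008, 2019) and Guo et al. (2018). Bar-Gera et al. (2026) proved instability for a whole class of local, order-preserving dynamics with heterogeneous users. Jin (2021) and Satsukawa et al. (2024) constructed stable dynamics. Our bound is on a finer scale than these instability results, but it places no restriction on the behavioural rule.

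With finitely many users, exact pure equilibria may fail to exist (Otsubo and Rapoport, 2008; Kawasaki et al., 2018). Mixed equilibria have been studied by Otsubo and Rapoport (2008) and in the queueing literature that began with Glazer and Hassin (1983); see Haviv and Ravner (2021) for a survey. In a related game with exponential service, Juneja and Shimkin (2013) proved that the exact equilibrium is unique and symmetric and that it converges to the fluid equilibrium. This is the closest earlier result in which equilibrium forces randomness. It does not cover approximate or correlated equilibria.

Correlated equilibrium (Aumann, 1974) describes the long-run outcome of regret-based learning (Hart and Mas-Colell, 2000). Rivera et al. (2018) studied its efficiency in a discrete-time bottleneck game with a deadline. We know of no earlier bound relating tolerance to fluctuation in a bottleneck game.

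Three ideas used below are borrowed. Testing a correlated equilibrium against a balanced randomised deviation comes from the duality argument of Hart and Schmeidler (1989). The fact that only in a Poisson population does a member see the others as an outsider would (Myerson, 1998) explains our benchmark. The block in Section 4.3 uses the usual indifference condition of symmetric mixed equilibria.

## 2. DTC game and its equilibrium concepts

### 2.1. Formulation of the game

There are $P\ge2$ users. A time profile $\mathbf s$ gives them distinct real departure times. With users numbered in order of departure, arrival times and trip costs are
$$d_k=\max\{d_{k-1}+h,\ s_k\},\quad d_0=-\infty,\qquad C_k=d_k-s_k+V(d_k).$$
Here $V(d)=\max\{-\beta d,\gamma d\}$, with $0<\beta<1$ and $\gamma>0$. Put
$$a=1-\beta,\qquad b=1+\gamma,\qquad \Phi(d)=d+V(d)=\max\{ad,bd\},$$
so that $C_k=\Phi(d_k)-s_k$.

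The rush hour $[t^-,t^+]$ and the equilibrium cost are
$$t^-=-\frac{\gamma h(P-1)}{\beta+\gamma},\qquad t^+=\frac{\beta h(P-1)}{\beta+\gamma},\qquad \rho=V(t^-)=V(t^+).$$
The profile of Satsukawa et al. is
$$d^e_k=t^-+(k-1)h,\qquad s^e_k=\Phi(d^e_k)-\rho .$$
It runs from $s^e_1=t^-$ to $s^e_P=t^+$, and its gaps lie in $[ah,bh]$.

In the fluid equilibrium, a user departing at $t$ arrives at $X(t)=\Phi^{-1}(t+\rho)$. Let $T_a=[t^-,-\rho]$ and $T_b=[-\rho,t^+]$ be the departure periods of early and late users. Then $X(t)=(t+\rho)/\kappa$ on $T_\kappa$, for $\kappa\in\{a,b\}$.

Throughout, $K$ is a positive constant that depends only on $\beta$ and $\gamma$ and may change from line to line. Times and costs scale with $h$, so **all proofs take $h=1$**.

### 2.2. Regret and fluctuation

For a probability distribution $\pi$ over time profiles, define
$$z(\mathbf s)^2=\frac1P\sum_p\bigl(C_p(\mathbf s)-\rho\bigr)^2,\qquad Z(\pi)^2=\mathbb E\,z(\mathbf s)^2 .$$
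We assume $Z<\infty$. The *regret* of user $p$ and the *mean regret* are
$$R_p(\pi)=\sup_\phi\ \mathbb E\bigl[C_p(\mathbf s)-C_p(\phi(s_p),\mathbf s_{-p})\bigr],\qquad \bar R=\frac1P\sum_pR_p .$$
The supremum is over Borel rules $\phi$, such as "leave a minute later than planned". A rule sees only the user's own departure time. A randomised rule is an average of deterministic ones, so it also gains at most $R_p$. A deviator who selects an occupied time goes first, which is the limit of leaving slightly earlier.

**Definition 1.** The distribution $\pi$ is a *correlated $\epsilon$-equilibrium* if $R_p(\pi)\le\epsilon$ for all $p$. It is a *mixed $\epsilon$-Nash equilibrium* if the departure times are also independent, and a *pure* one if they are deterministic.

Suppose that the users are relabelled by a uniformly random permutation. The traffic pattern is unchanged, and the gain from any rule becomes its average gain over the original labels. Hence **relabelling turns any $\pi$ into a correlated $\bar R(\pi)$-equilibrium with the same $Z$.**

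Satsukawa et al. use a fine grid of step $\Delta s$. Replacing a deviation $u$ by the last grid point strictly before $u$ cannot delay the arrival, so it costs at most $\Delta s$. Our lower bounds therefore hold on a grid with the regret increased by $\Delta s$, provided that a deviator may select an occupied point under some tie rule.

## 3. Critical tolerances for pure and mixed strategies

This section first shows that the known tolerance is asymptotically optimal for pure strategies. It then shows that independent randomisation halves it.

### 3.1. Pure strategies

**Theorem 1.** Every pure $\epsilon$-Nash equilibrium satisfies $\epsilon\ge(1+\gamma)h\,(1-K/P)$.

**Proof.** A queueing user can wait at the origin until the next user leaves, so departure gaps are at most $\epsilon$. Among late users, the cost then rises by at least $bh-\epsilon$ from each user to the next. There are of order $P$ such users, and all costs lie within $\epsilon$ of one another. Appendix B.1 gives the details. ∎

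### 3.2. Mixed strategies

Let $\pi^0$ be the distribution in which user 1 departs at $t^-$ and each user $k\ge2$ independently draws a uniform time in $(s^e_{k-1},s^e_k)$.

**Theorem 2.** (i) The distribution $\pi^0$ is a mixed $(1+\gamma)h/2$-Nash equilibrium with $\bar R<h/2$. Every realised trip cost lies in $[\rho,\rho+(1+\gamma)h]$.

(ii) Every mixed $\epsilon$-Nash equilibrium satisfies
$$\epsilon\ \ge\ \frac{(1+\gamma)h}{2}-K\,\frac{Z+h}{\sqrt P}.$$

**Proof.** For (i), every deviation has expected cost at least $\rho$, and user $k$ pays on average $\rho$ plus half a gap (Appendix D.1).

For (ii), divide the late period into cells. If some user nearly always departs in one cell, all later cells must be more expensive, or that user would move. This can happen only a limited number of times. In each remaining cell the number of departures has a large variance, which forces costs to fluctuate (Appendix B.2). ∎

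## 4. Trade-off between regret and fluctuation

Relabelling $\pi^0$ gives a correlated $h/2$-equilibrium with $Z=O(h)$. This section shows that $h/2$ is the limit and quantifies the price of going below it.

### 4.1. A lower bound for every distribution

**Theorem 3.** For every $P\ge2$ and every distribution $\pi$,
$$\bar R(\pi)\ \ge\ \frac h2-K\,\frac{Z(\pi)+h}{\sqrt P}.\tag{4.1}$$

**Proof.** The proof rests on the following inequality for individual profiles, established in Appendix C.

**Lemma 1.** There are constants $c,K>0$ with the following property. For $P\ge K$ and $\sqrt P\le L\le cP$, there is one randomised rule whose expected unilateral gains, summed over the users, satisfy
$$G(\mathbf s)\ \ge\ \frac{P-1}{2}-K\Bigl(L+\frac{P\,(z(\mathbf s)^2+1)}{L}\Bigr)\qquad\text{for every time profile }\mathbf s .$$

The rule does not depend on $\mathbf s$, so $P\bar R\ge\mathbb E\,G$. Choosing $L=\sqrt{P(Z^2+1)}$ gives (4.1). If this $L$ exceeds $cP$, or if $P<K$, then $(Z+1)/\sqrt P$ is bounded below by a positive constant. In that case (4.1) follows from $\bar R\ge0$ after enlarging $K$. ∎

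### 4.2. Mechanism underlying the lower bound

An informal calculation explains the constant $h/2$. Suppose that $r$ users depart in a short congested interval of length $\ell$ in $T_\kappa$, and that each considers moving to its end. A mover leaves $\ell/2$ later on average and loses $\kappa h$ for each user let past. The gains add up to about
$$\frac{r\ell}{2}-\kappa h\,\frac{r(r-1)}2 .$$
Let $r$ have the equilibrium mean $\lambda=\ell/(\kappa h)$ and variance $F\lambda$. The expected gain per user is then $\kappa h(1-F)/2$.

In a regular stream $F\approx0$, and waiting gains half a departure gap. The average gap over the rush hour is $h$, whatever $\beta$ and $\gamma$ are. The gain disappears only when $F$ reaches the Poisson value 1. Lemma 1 makes this argument rigorous, including profiles whose costs drift or whose queue empties.

### 4.3. A matching construction

We insert into $\pi^0$ a block of $B$ users who share a mixed strategy, preceded by $J$ users who build up the queue. Let $U_k$ be independent and uniform on $(0,1)$, and put
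$$\Psi(v)=\mathbb E\,s^e_{J+1+\mathrm{Bin}(B-1,v)},\qquad
s_k=\begin{cases}s^e_k,&k\le J,\\ \Psi(U_k),&J<k\le J+B,\\ (1-U_k)s^e_{k-1}+U_ks^e_k,&k>J+B.\end{cases}\tag{4.2}$$
The case $J=0$, $B=1$ is $\pi^0$. Let $Z^*(\epsilon)$ be the infimum of $Z$ over correlated $\epsilon$-equilibria.

**Theorem 4.** For $P\ge K$ and $\epsilon\ge hP^{-1/4}$,
$$\frac1K\Bigl(h+(h-2\epsilon)^+\sqrt P\Bigr)\ \le\ Z^*(\epsilon)+h\ \le\ K\Bigl(h+(h-2\epsilon)^+\sqrt P\Bigr).$$

**Proof.** Theorem 3 gives the lower bound. For the upper bound, relabel (4.2). The block users have almost no regret, which lowers $\bar R$ by order $B/P$. Their costs fluctuate by order $\sqrt B$, which adds order $B^2/P$ to $Z^2$. We take $B$ of order $(1-2\epsilon)P$; see Appendix D.2. ∎

Fix the total mass $m(P-1)$ and the ratio $\epsilon/h>0$, and let $m\to0$. The best attainable RMSE is then $O(m)$ if $\epsilon\ge m/(2\mu)$, and $\Theta(\sqrt m)$ otherwise.

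### 4.4. Dispersion of departure counts

Let $N(t)$ be the number of departures before $t$. Let $\lambda(t)=(X(t+\ell)-X(t))/h$ be the fluid equilibrium count in $[t,t+\ell)$. Define the dispersion index about that count by
$$F_\ell(\pi)=\frac1{t^+-t^-}\int_{t^-}^{t^+-\ell}\frac{\mathbb E\bigl(N(t+\ell)-N(t)-\lambda(t)\bigr)^2}{\lambda(t)}\,dt .$$
For a Poisson stream with the equilibrium rate, the integrand equals one.

**Theorem 5.** Let $P\to\infty$ with $h\le\ell\le hP^{1/4}$.

(i) Every sequence of distributions with $\pi(z>hP^{2/3})=o(1/P)$ satisfies
$$F_\ell\ \ge\ 1-2\bar R/h-o(1).$$

(ii) Suppose that $\ell/h\to\infty$ and that $\epsilon/h\in(0,1/2)$ is fixed. Then there are correlated $\epsilon$-equilibria satisfying the tail condition in (i) with $F_\ell\to1-2\epsilon/h$.

**Proof.** Part (i) carries out the calculation of Section 4.2. For (ii), we let the block in (4.2) cover a fraction $1-2\epsilon/h$ of the rush hour. See Appendix E. ∎

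### 4.5. Discussion of evolutionary dynamics

Applying Theorem 3 to an empirical distribution gives the following.

**Corollary 1.** Let $\mathbf s^1,\dots,\mathbf s^T$ be any sequence of time profiles, and let $Z^2=T^{-1}\sum_\tau z(\mathbf s^\tau)^2$. Then the mean regret over these days is at least $h/2-K(Z+h)/\sqrt P$.

The corollary makes no assumption about information, memory, inertia or central control. Dynamics that keep $Z=o(h\sqrt P)$ leave a mean regret of at least $(1/2-o(1))h$.

Conversely, consider any learning rule that drives the regret to zero on a grid with $\Delta s\le h/4$. Its long-run RMSE is at least $h\sqrt P/K-h$. Such rules may produce ties. Lemma 1 extends to these by separating tied users slightly, in their queueing order, and passing to the limit.

These bounds concern a mean square, so they do not say whether the fluctuation occurs on most days or is concentrated on a few. The unavoidable fluctuation also vanishes as $m\to0$. It limits the rate of convergence to the fluid equilibrium but does not prevent convergence.

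## 5. Numerical example

Take the parameters used by Satsukawa et al.: $P=101$, $h=1$, $\beta=0.5$ and $\gamma=2$. The rush hour is $[-80,20]$ and $\rho=40$. The profile $\mathbf s^e$ has 80 gaps of $0.5$ and 20 gaps of $3$. The formulas of Appendix D.1 give the last two rows below.

| Distribution | Tolerance | $Z$ |
|---|---|---|
| $\mathbf s^e$ | $3$ | $0$ |
| $\pi^0$ | $1.5$ | $\sqrt{200/303}\approx0.81$ |
| $\pi^0$, relabelled | $50/101$ | $\sqrt{200/303}\approx0.81$ |

In Appendix B.1 we have $[t_1,t_2]=[-37,17]$ and $r\ge16$, so no pure profile has a tolerance below $45/16\approx2.81$. Correlation reduces the known tolerance sixfold, with an RMSE of about 2% of $\rho$.

## 6. Conclusion

For identical users at a single bottleneck, the tolerance $(1+\gamma)h$ is asymptotically optimal among pure strategies. Randomisation lowers it to $(1+\gamma)h/2$, and correlation to $h/2$, with cost errors of $O(h)$. Going below these values by a fixed fraction forces an RMSE of at least order $h\sqrt P$. The threshold $h/2$ applies to all day-to-day dynamics.

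The best constant in Theorem 4 remains open, as does its upper bound for $\epsilon<hP^{-1/4}$. It would also be useful to know the corresponding thresholds for heterogeneous users and for several bottlenecks.

## Appendix A. Preliminaries

Recall that $h=1$. For a time profile, with users numbered in order of departure, define
$$D(t)=\max\{t,\ d_{N(t)}+1\},\qquad y(t)=\Phi(D(t))-t-\rho,\qquad e(t)=D(t)-X(t).$$
An additional user departing at $t$ would arrive at $D(t)$ and pay $\rho+y(t)$. Since $y=\Phi(D)-\Phi(X)$, we have $a|e|\le|y|\le b|e|$. Write
$$y_k=y(s_k)=C_k-\rho,\qquad Y=\sum_k(y_k^2+1)=P(z^2+1).$$

Let $I=\{t:D(t)=t\}$ be the idle set. Up to finitely many points, its complement is $\bigcup_k(d_k,d_k+1]$. The function $D$ is left-continuous, jumps by one at each departure, and otherwise increases only on $I$. Thus
$$dD=dN+\mathbf 1_I\,dt,\qquad de=dN+(\mathbf 1_I-1/\kappa)\,dt\quad\text{on }T_\kappa.\tag{A.1}$$

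Let $D_{-p}$ be computed without user $p$, and put $E_p=D-D_{-p}$. Then $C_p(u,\mathbf s_{-p})=\Phi(D_{-p}(u))-u$.

**Lemma 2.** We have $0\le E_p\le1$, and $E_p=0$ on $(-\infty,s_p]$. In particular, $C_p(u,\mathbf s_{-p})\le\rho+y(u)$. If $D(x)-x>1$ for all $x\in[t,u]$, then $E_p(u)-E_p(t)=\mathbf 1\{t\le s_p<u\}$.

**Proof.** The functions $D$ and $D_{-p}$ agree up to $s_p$ and differ by one just after it. From then on, both evolve by the same maps $x\mapsto x+1$ and $x\mapsto\max\{x,t\}$. These maps are monotone and 1-Lipschitz, so $0\le E_p\le1$. Under the last hypothesis neither system is idle on $[t,u]$, and (A.1) applies to both. ∎

**Lemma 3.** Every time profile satisfies $\int_{t^-}^{t^+}y^2\,dt\le KY$, and hence $\int_{t^-}^{t^+}e^2\,dt\le KY$.

**Proof.** Put $v=V-\rho$, so that $y=v$ on $I$.

*Idle times.* Take $t\in I\cap[t^-,t^+]$, and set $M=-v(t)$ and $l=M/(2b)$. The interval $A=[t,t+l]$ lies in the rush hour, because $V(t+l)\le V(t)+\gamma l\le\rho$.

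Suppose that $j$ users arrive in $A$. Each of them departs at or after $t$ and pays at most $V(t)+bl=\rho-M/2$. Hence $Y\ge jM^2/4$.

Suppose that $j'$ users arrive outside the rush hour. At least half of them are on the same side, and the $i$th nearest of these pays at least $\rho+(i-1)\min\{\beta,\gamma\}$. Hence $Y\ge j'^3/K$.

The set $[t^-,t^+]\setminus A$ holds at most $(P-1-l)+2$ arrivals, so $j+j'\ge l-1$. If $l\ge2$, then $j$ or $j'$ is at least $l/4$, which gives $M^3\le KY$. If $l<2$, the same bound holds because $Y\ge1$. Therefore $|v|\le(KY)^{1/3}$ on $I\cap[t^-,t^+]$. Since $v$ has slopes $-\beta$ and $\gamma$,
$$\int_{I\cap[t^-,t^+]}v^2\,dt\le KY.\tag{A.2}$$

*Busy times.* The function $(y^3-v^3)/3$ vanishes on $I$ and has derivative $-y^2-v^2V'$ almost everywhere off $I$. Its only jumps are at the departure times, and the jump at $s_k$ is at most $b(|y_k|+b)^2$. Its total change is zero, so
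$$\int_{I^c}y^2\,dt\le KY-\int_{I^c}v^2V'\,dt .$$
We have $\int_{t^-}^{t^+}v^2V'\,dt=0$. By (A.2), the part of the last integral inside the rush hour is thus at most $KY$ in absolute value. Outside the rush hour, $0\le v\le y_k+\gamma$ on $(d_k,d_k+1]$, so that part is also at most $KY$ in absolute value. ∎

Set $\theta=\frac12\min\{\beta/a,\gamma/b,1/b\}$ and $L_{\max}=\min\{|T_a|,|T_b|\}/8$. Note that $L_{\max}\ge P/K$. For $2/\theta\le L\le L_{\max}$, let $W_\kappa$ be the closed interval obtained by removing length $L$ from each end of $T_\kappa$.

The equilibrium delay $X(t)-t$ equals $\beta(t-t^-)/a$ on $T_a$ and $\gamma(t^+-t)/b$ on $T_b$. Therefore, on $W_\kappa$,
$$X(t)-t\ge2\theta L,\qquad |X(t)|\ge2\theta L,\qquad \mathbf 1_I(t)\le\frac{|e(t)|}{2\theta L}.\tag{A.3}$$
Call a profile *regular* if $|e|\le\theta L$ on $W_a\cup W_b$.

**Lemma 4.** In a regular profile, every $t\in W_\kappa$ satisfies $D(t)-t\ge2$, and $\Phi(d)=\kappa d$ whenever $|d-D(t)|\le1$. Moreover, for $s_p,u\in W_\kappa$,
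$$C_p(\mathbf s)-C_p(u,\mathbf s_{-p})=\kappa\bigl(e(s_p)-e(u)+\mathbf 1\{u>s_p\}\bigr).\tag{A.4}$$
An irregular profile has $Y\ge L^3/K$.

**Proof.** The claims for regular profiles follow from (A.3), $\theta L\ge2$ and Lemma 2. For the last claim, note that $e(t)+t/a$ is non-decreasing. If $e(t)>\theta L$ at some $t\in W_\kappa$, then $e\ge\theta L/2$ on $[t,t+a\theta L/2]$. If $e(t)<-\theta L$, then $e\le-\theta L/2$ on $[t-a\theta L/2,t]$. Both intervals lie in the rush hour, so Lemma 3 applies. ∎

**Lemma 5.** Let $w$ be piecewise Lipschitz, zero outside $W_\kappa$, and continuous at every departure time. For any $u$,
$$\sum_kw(s_k)\Bigl(e(s_k)-e(u)+\frac12\Bigr)=\int w(t)\bigl(e(t)-e(u)\bigr)\Bigl(\frac1\kappa-\mathbf 1_I(t)\Bigr)dt-\frac12\int\bigl(e(t)-e(u)\bigr)^2dw(t).$$

**Proof.** By (A.1), the function $\frac12(e(t)-e(u))^2$ jumps by $e(s_k)-e(u)+\frac12$ at $s_k$. Elsewhere its derivative is $(e(t)-e(u))(\mathbf 1_I-1/\kappa)$. Multiply its differential by $w$ and integrate by parts. ∎

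## Appendix B. Proofs of the lower bounds for pure and mixed strategies

### B.1. Proof of Theorem 1

We may assume that $\epsilon\le b$ and that $P$ is large. By Lemma 2, $y_k\le y(u)+\epsilon$ for all $k$ and $u$. In particular, the $y_k$ lie within $\epsilon$ of one another. Since $d_P-d_1\ge P-1$, the first or last user has $y_k\ge0$. Hence $y\ge-b$ everywhere.

Put $t_1=-\rho+b$ and $t_2=t^+-2b/\gamma$. On $[t_1,t_2]$, the bound $y\ge-b$ gives
$$D(t)\ge0,\qquad D(t)-t\ge X(t)-t-1\ge1 .$$
On this interval, $y$ therefore falls at unit rate and jumps by $b$ at each departure.

Since $t_1\notin I$, we have $y(t_1)\le\max_ky_k+b\le y(t_2)+2b$. The number $r$ of departures in $[t_1,t_2)$ thus satisfies
$$br=t_2-t_1+y(t_2)-y(t_1)\ge t_2-t_1-2b\ge P/K .$$

Let $k$ and $k+1$ be among these users. Then $s_{k+1}\le d_k$, so user $k$ can move to $s_{k+1}$ without arriving later. It follows that $s_{k+1}-s_k\le\epsilon$, and so $y_{k+1}-y_k\ge b-\epsilon$. Summing gives $(r-1)(b-\epsilon)\le\epsilon$, that is, $\epsilon\ge b(1-1/r)$. ∎

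### B.2. Proof of Theorem 2(ii)

We may assume $\epsilon=b(1-\delta)/2$ with $0<\delta\le1$. Suppose that $Z+1\le c_0\delta\sqrt P$. We derive a contradiction when $c_0=c_0(\beta,\gamma)$ is small enough. Note that $P\ge c_0^{-2}$.

Take $L=L_{\max}$. By Lemma 4 and Markov's inequality, the probability $\omega$ of an irregular profile satisfies
$$\omega\le K(Z^2+1)/P^2\le\delta/16 .$$

Put $\bar c(u)=\rho+\mathbb E\,y(u)$, $c^*=\inf\bar c$ and $c_p(u)=\mathbb E\,C_p(u,\mathbf s_{-p})$. Lemma 2 gives $\bar c-b\le c_p\le\bar c$. For $t<u$ in $W_b$, Lemmas 2 and 4 give
$$c_p(t)-c_p(u)\ge\bar c(t)-\bar c(u)+b\Pr(t\le s_p<u)-2b\omega.\tag{B.1}$$
By independence, $\mathbb E[c_p(s_p)-\inf c_p]\le\epsilon$. The integrand is non-negative, so for every interval $A$ and time $u$,
$$\mathbb E\bigl[(c_p(s_p)-c_p(u))\mathbf 1\{s_p\in A\}\bigr]\le\epsilon.\tag{B.2}$$

*Cells.* Let $H=\lceil34/\delta\rceil$ and $l=|W_b|/(H+1)$, so that $l\ge\delta P/K$. Take $H$ consecutive cells $A_j=[t_{j-1},t_j)$ of length $l$ in $W_b$. By averaging over the position of $t_0$ and using Lemma 3, we can arrange that
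$$\sum_{j=0}^H\mathbb E\,e(t_j)^2\le\frac1l\,\mathbb E\int_{W_b}e^2\,dt\le KH(Z^2+1).$$
Let $N_j$ be the number of departures in $A_j$. In regular profiles, $N_j-l/b=e(t_j)-e(t_{j-1})$. In all profiles, $|N_j-l/b|\le P$. Hence
$$\sum_{j=1}^H\mathbb E(N_j-l/b)^2\le KH(Z^2+1).\tag{B.3}$$

*Few cells have a confined user.* Say that $p$ is confined to $A_j$ if $x:=\Pr(s_p\in A_j)\ge1-\delta/4$. Let $\underline c_j=\inf_{A_j}\bar c$, and let $u$ lie in a later cell.

Two independent copies of $s_p$ both fall in $A_j$, with the first no later than the second, with probability at least $x^2/2$. Thus (B.1) and (B.2) give
$$x\,(\bar c(u)-\underline c_j)\ge bx^2/2-2b\omega-\epsilon\ge b\delta/8 .$$
So $\underline c_{j'}\ge\underline c_j+b\delta/8$ for every $j'>j$.

Also, (B.2) gives $x(\underline c_j-b-c^*)\le\epsilon$, and so $c^*\le\underline c_j\le c^*+2b$. Therefore at most $1+16/\delta\le H/2$ cells have a confined user.

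*Variance.* By (B.3), some cell without a confined user has $\mathbb E(N_j-l/b)^2\le Kc_0^2\delta^2P$. For small $c_0$, this implies $\mathbb E N_j\ge\delta P/K$. Writing $x_p=\Pr(s_p\in A_j)$, independence gives
$$\operatorname{Var}N_j=\sum_px_p(1-x_p)\ge\frac\delta4\,\mathbb EN_j\ge\frac{\delta^2P}{K}.$$
Since $\operatorname{Var}N_j\le\mathbb E(N_j-l/b)^2$, this is a contradiction for small $c_0$. Hence $\delta\le K(Z+1)/\sqrt P$. ∎

## Appendix C. Proof of Lemma 1

Let $P\ge4/\theta^2$ and $\sqrt P\le L\le L_{\max}$. We define the rule separately on the disjoint intervals $W_a$ and $W_b$. Users outside them do not move.

### C.1. The deviation rule

Write $W_\kappa=[w_0,w_1]$; its length is at least $6L$. Let $\chi$ vanish outside $[w_0+L,w_1]$, equal one on $[w_0+2L,w_1-L]$, and be linear in between. Put
$$\psi(x)=\frac{2(L-x)}{L^2}\mathbf 1\{0<x<L\},\qquad q(t)=\int\psi(x)\chi(t+x)\,dx,\qquad f=\chi-q .$$
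Both $\chi$ and $q$ take values in $[0,1]$, vanish outside $W_\kappa$ and are $1/L$-Lipschitz. The function $f$ is non-positive on $[w_0,w_0+2L]$, non-negative on $[w_1-2L,w_1]$, and zero elsewhere. Its positive and negative parts satisfy $\int f^+=\int f^-=\int x\psi(x)\,dx=L/3$.

A user at $t$ moves to $u$ with density
$$g(t,u)=\psi(u-t)\chi(u)+\frac3Lf^+(t)f^-(u),$$
and otherwise stays. The first term moves users later. The second returns some users from the right margin to the left margin. The rule is balanced, in the sense that
$$\int g(t,u)\,du=\int g(u,t)\,du=\max\{\chi(t),q(t)\}\le1.\tag{C.1}$$
The function $g(\cdot,u)$ is Lipschitz on each side of $u$. Its ordinary derivative satisfies
$$\int|\partial_tg(t,u)|\,dt\le K/L,\qquad\int|\partial_tg(t,u)|\,du\le K/L.\tag{C.2}$$

### C.2. The gain from one move

Since $\Phi(d)\ge\kappa d$, we have $y\ge\kappa e$ on $W_\kappa$. Equality holds unless $D$ and $X$ have opposite signs. In that case $|e|\ge2\theta L$, and $y-\kappa e=(b-a)|D|\le b|e|$. Hence
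$$\kappa e\le y\le\kappa e+r,\qquad r:=b|e|\,\mathbf 1\{|e|\ge2\theta L\}.$$
We use these bounds and Lemma 2 for irregular profiles, and (A.4) for regular ones. For $s_p,u\in W_\kappa$ with $u\ne s_p$, they give
$$C_p(\mathbf s)-C_p(u,\mathbf s_{-p})\ge\kappa\Bigl(e(s_p)-e(u)+\frac12\Bigr)+\frac\kappa2\operatorname{sgn}(u-s_p)-r(u)-b\,\mathbf 1\{\text{irregular}\}.\tag{C.3}$$

### C.3. The total gain

Multiply (C.3) by $g(s_p,u)$, sum over $p$ and integrate over $u$. We may ignore the finitely many $u$ that are departure times. We estimate the four terms in turn.

*First term.* Apply Lemma 5 with $w=g(\cdot,u)$. The jump of $w$ at $t=u$ contributes nothing, because $e(t)-e(u)$ vanishes there. The term equals
$$\iint g\,(e(t)-e(u))-\kappa\iint g\,(e(t)-e(u))\mathbf 1_I(t)-\frac\kappa2\iint\partial_tg\,(e(t)-e(u))^2 .$$
The first integral is zero by (C.1). By (A.3), (C.1) and Lemma 3, the absolute value of the second is at most
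$$\frac KL\iint g\,(e(t)^2+e(u)^2)\le KY/L .$$
The third is at most $KY/L$ in absolute value, by (C.2) and Lemma 3.

*Second term.* This equals $\frac\kappa2\int\sigma\,dN$, where $\sigma=q-f^+$. The function $\sigma$ is $3/L$-Lipschitz, satisfies $|\sigma|\le1$ and vanishes outside $W_\kappa$. It equals one on $[w_0+2L,w_1-2L]$. By (A.1),
$$\int\sigma\,dN=\frac1\kappa\int\sigma\,dt-\int\sigma'e\,dt-\int\sigma\mathbf 1_I\,dt .$$
Here $\int\sigma\,dt\ge|T_\kappa|-10L$. Since $\sigma'$ vanishes outside a set of length $4L$ and $|e|\le1+e^2$, we have $|\int\sigma'e\,dt|\le K(1+Y/L)$. By (A.3), $\int_{W_\kappa}\mathbf 1_I\,dt\le KY/L^2$. The term is therefore at least $|T_\kappa|/2-K(L+Y/L)$.

*Third term.* Put $\nu(u)=\sum_pg(s_p,u)$. By (A.1), $dN\le de+dt/\kappa$. Integrating by parts as in the first term gives
$$\nu(u)\le\frac1\kappa+\int|\partial_tg(t,u)|\,|e(t)-e(u)|\,dt .$$
Use $r\le Ke^2/L$ with the first summand and $r\le b|e|$ with the second. Then (C.2) and Lemma 3 give $\int r\nu\,du\le KY/L$.

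*Fourth term.* By Lemma 4 and $L^2\ge P$, the loss is at most
$$bP\,\mathbf 1\{\text{irregular}\}\le KPY/L^3\le KY/L .$$

Adding the estimates for $\kappa=a$ and $\kappa=b$, and using $|T_a|+|T_b|=P-1$, gives $G\ge(P-1)/2-K(L+Y/L)$. ∎

## Appendix D. Analysis of the construction

### D.1. Deviation costs and proof of Theorem 2(i)

For $B\ge2$, the function $\Psi$ increases from $s^e_{J+1}$ to $s^e_{J+B}$. With $i\sim\mathrm{Bin}(B-2,v)$, its derivative is
$$\Psi'(v)=(B-1)\,\mathbb E\bigl[s^e_{J+2+i}-s^e_{J+1+i}\bigr]\in[a(B-1),\,b(B-1)].\tag{D.1}$$

**Lemma 6.** Under (4.2), every time $u$ satisfies $\mathbb E\,C_p(u,\mathbf s_{-p})\ge\rho$ for $p>J$, and $\mathbb E\,C_p(u,\mathbf s_{-p})\ge\rho-b$ for $p\le J$.

**Proof.** For $u\notin(t^-,t^+)$, the cost is at least $V(u)\ge\rho$. Otherwise, let $N_{-p}$ count the other users who depart before $u$. Nobody departs before $t^-$, so the deviator arrives no earlier than $t^-+N_{-p}$. Thus
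$$C_p(u,\mathbf s_{-p})\ge\rho+s^e_{1+N_{-p}}-u .$$
First let $p$ belong to the block. There are three cases.

- If $u\le s^e_{J+1}$, then $s^e_{1+N_{-p}}\ge u$.
- If $u=\Psi(v)$ lies inside the block's interval, then $N_{-p}=J+\mathrm{Bin}(B-1,v)$. Hence $\mathbb E\,s^e_{1+N_{-p}}=u$.
- If $u=(1-v)s^e_{k-1}+vs^e_k$ with $k>J+B$, then $N_{-p}=k-2+\mathrm{Bin}(1,v)$. Again $\mathbb E\,s^e_{1+N_{-p}}=u$.

Now compare any other user $p'$ with a block user $p$. If $p'>J+B$, then $N_{-p'}\ge N_{-p}$. If $p'\le J$, then $N_{-p'}\ge N_{-p}-1$, and the gaps of $\mathbf s^e$ are at most $b$. ∎

Under $\pi^0$, we have $s_1=t^-$ and $s_k\le s^e_k\le d^e_k$. Hence $d_k=d^e_k$ and
$$C_k=\rho+s^e_k-s_k\in[\rho,\rho+b].$$
By independence and Lemma 6, $R_1=0$ and $R_k\le(s^e_k-s^e_{k-1})/2\le b/2$. Summing gives $\bar R\le(P-1)/(2P)$. This proves Theorem 2(i). ∎

### D.2. Proof of the upper bound in Theorem 4

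For $\epsilon\ge1/2$, relabel $\pi^0$. For $\epsilon<1/2$, take $P$ large and
$$\sqrt P\le B\le B_{\max}:=P-2\lceil P^{2/3}\rceil,\qquad J=\lceil B^{2/3}\rceil .$$
Write $s_{(k)}$ for the $k$th earliest departure, and put $\zeta=\max_{1\le i\le B}|s_{(J+i)}-s^e_{J+i}|$.

*Displacement within the block.* Let $\xi/\sqrt B$ be the largest difference between the empirical distribution function of the block's variables $U_k$ and the uniform distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\xi>x)\le2\exp(-2x^2)$ for $x>0$.

The $i$th smallest of these variables is within $\xi/\sqrt B+1/B$ of $v_i=(i-1)/(B-1)$. Also,
$$|\Psi(v_i)-s^e_{J+i}|\le b\,\mathbb E|\mathrm{Bin}(B-1,v_i)-(i-1)|\le b\sqrt B/2 .$$
Together with (D.1), this gives
$$\zeta\le b\sqrt B\,(\xi+2).\tag{D.2}$$

*Costs.* For $k$ in the block, the equilibrium queueing delay is
$$d^e_k-s^e_k=\min\{\beta(k-1),\gamma(P-k)\}\ge J\min\{\beta,\gamma\}.$$
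By (D.2), the event $\mathcal E=\{\zeta\le J\min\{\beta,\gamma\}\}$ fails with probability at most $P^{-3}$ for large $P$.

On $\mathcal E$, we have $s_{(k)}\le d^e_k$ for all $k$, so $d_k=d^e_k$. In every profile, $0\le d_k-d^e_k\le P$. Hence the cost of the $k$th departing user lies between $\rho+s^e_k-s_{(k)}$ and that value plus $bP\,\mathbf 1_{\mathcal E^c}$. Since $\mathbb E\zeta^2\le KB$, and the users outside the block are displaced by at most $b$,
$$Z\le K\bigl(1+B/\sqrt P\bigr).\tag{D.3}$$

*Regret.* Each binomial probability in $\Psi$ integrates to $1/B$ over $v\in[0,1]$. The expected sum of the block's departure times therefore equals its sum in $\mathbf s^e$. Each later user departs half a gap early on average. By Lemma 6,
$$\bar R\le\Lambda(B):=\frac1P\Bigl(\frac{t^+-s^e_{J+B}}2+bJ+1\Bigr).\tag{D.4}$$
We have $t^+-s^e_{J+B}\le\min\{P-aB,\ b(P-B)\}$, and $bJ+1\le aB/4$ for large $P$. Therefore
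$$\Lambda(B)\le\frac12-\frac{aB}{4P},\qquad\Lambda(B_{\max})\le KP^{-1/3}\le P^{-1/4}.$$

Choose
$$B=\min\Bigl\{B_{\max},\ \bigl\lceil\max\{\sqrt P,\ 2(1-2\epsilon)P/a\}\bigr\rceil\Bigr\}.$$
Then $\bar R\le\epsilon$, and (D.3) gives $Z\le K(1+(1-2\epsilon)\sqrt P)$. Relabelling completes the proof. ∎

## Appendix E. Proof of Theorem 5

### E.1. Part (i)

Fix a small $\eta>0$, put $L=\eta P$, and take $\chi$ from Appendix C.1. On each $W_\kappa$, use the rule with density $\chi(u)\mathbf 1\{u-\ell<t<u\}/\ell$. Let $G$ be its total gain, and write $F_\ell(\mathbf s)$ for the index of a single profile.

Suppose first that $z\le P^{2/3}$. Then $Y\le2P^{7/3}$, so the profile is regular for large $P$, by Lemma 4. For almost every $u$ with $\chi(u)>0$, the number of users in $(u-\ell,u)$ is $\ell/\kappa+\Delta(u)$, where $\Delta(u)=e(u)-e(u-\ell)$.

Apply (A.4), and Lemma 5 with $w=\mathbf 1_{(u-\ell,u)}$. The gains of these users from moving to $u$ add up to
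$$\frac\ell2\Bigl(1-\frac{\Delta(u)^2}{\ell/\kappa}\Bigr)+\frac\kappa2\Delta(u)+\int_0^\ell\bigl(e(u-x)-e(u)\bigr)dx.\tag{E.1}$$
For $0\le x\le\ell$, a change of variable, the Cauchy–Schwarz inequality and Lemma 3 give
$$\Bigl|\int\chi(u)\bigl(e(u-x)-e(u)\bigr)du\Bigr|\le\frac\ell L\int_{W_\kappa}|e|\,dt\le\frac{K\ell\sqrt{PY}}L\le\frac{KP^{11/12}}\eta .$$
Multiply (E.1) by $\chi(u)/\ell$, integrate, and sum over $\kappa$. The last two terms contribute $o(P)$. Since $\int\chi=|T_\kappa|-4L$, we obtain
$$G(\mathbf s)\ge\frac{P-1}2\bigl(1-F_\ell(\mathbf s)\bigr)-4\eta P-o(P),\tag{E.2}$$
uniformly over these profiles.

In any profile, a user who moves into the rush hour pays at most $KP$, so $G\ge-KP^2$. Thus (E.2) fails by at most $KP^2$, and only with probability $o(1/P)$. It therefore holds in expectation.

The claim is trivial if $\bar R>1$. Otherwise, use $P\bar R\ge\mathbb E\,G$, let $P\to\infty$, and then let $\eta\to0$. ∎

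### E.2. Part (ii)

The function $\Lambda$ in (D.4) equals $1/2-o(1)$ at $\lceil\sqrt P\rceil$ and $o(1)$ at $B_{\max}$. Its increments are $O(1/P)$. Take the smallest $B\ge\sqrt P$ with $\Lambda(B)\le\epsilon$. Then $\Lambda(B)\to\epsilon$. It follows that $B$ is of order $P$ and that the block's interval has length $(1-2\epsilon)P+o(P)$.

On $\mathcal E$ we have $z\le\max\{\zeta,b\}$, so (D.2) gives the tail condition.

The count in a window $[t,t+\ell)$ is a sum of independent indicators. Its variance is therefore at most its mean, and its mean is at most $K\ell$. We bound the integrand of $F_\ell$ in three cases.

1. *Exceptional windows.* These meet $[t^-,s^e_{J+1}]$, contain $s^e_{J+B}$, or come within $P^{2/3}$ of $-\rho$. Their starting points have total length $O(P^{2/3})$, and the integrand is $O(\ell)$. They contribute $o(1)$.

2. *Other windows after the block.* Here $0\le N(t)-(X(t)-t^-)\le2$ at both ends of the window. The count differs from $\lambda$ by at most 2, so the integrand is $O(1/\ell)$.

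3. *Other windows inside the block.* Let $\Psi(v)\in T_\kappa$ lie in such a window. For the binomial variable in (D.1), Hoeffding's (1963) inequality gives $\Pr(|i-\mathbb Ei|>P^{3/5})\le2\exp(-2P^{1/5})$. Outside this event, $s^e_{J+1+i}$ and $s^e_{J+2+i}$ are within $O(P^{3/5})$ of $\Psi(v)$. Both then lie in $T_\kappa$, so their gap is $\kappa$. The expected departure density is thus $B/\Psi'(v)=(1+O(1/P))/\kappa$. The mean count is $\lambda(1+O(1/P))$, and the integrand is at most $1+o(1)$.

Hence $F_\ell\le1-2\epsilon+o(1)$, and part (i) gives the reverse inequality. Relabelling yields the required correlated equilibria. ∎

## References

Aumann, R.J., 1974. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1, 67–96.

Bar-Gera, H., Boyles, S.D., Ravner, L., 2026. Departure time choice with parametric heterogeneity: Equilibrium and instability. arXiv:2604.13831.

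Glazer, A., Hassin, R., 1983. ?/M/1: On the equilibrium distribution of customer arrivals. *European Journal of Operational Research* 13, 146–150.

Guo, R.-Y., Yang, H., Huang, H.-J., 2018. Are we really solving the dynamic traffic equilibrium problem with a departure time choice? *Transportation Science* 52, 603–620.

Hart, S., Mas-Colell, A., 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 1127–1150.

Hart, S., Schmeidler, D., 1989. Existence of correlated equilibria. *Mathematics of Operations Research* 14, 18–25.

Haviv, M., Ravner, L., 2021. A survey of queueing systems with strategic timing of arrivals. *Queueing Systems* 99. arXiv:2006.12053.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Iryo, T., 2008. An analysis of instability in a departure time choice problem. *Journal of Advanced Transportation* 42.

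Iryo, T., 2019. Instability of departure time choice problem: A case with replicator dynamics. *Transportation Research Part B* 126.

Jin, W.-L., 2021. Stable local dynamics for day-to-day departure time choice. *Transportation Research Part B* 149.

Juneja, S., Shimkin, N., 2013. The concert queueing game: Strategic arrivals with waiting and tardiness costs. *Queueing Systems* 74, 369–402.

Kawasaki, R., Konishi, H., Yukawa, J., 2018. Equilibria in bottleneck games. Boston College Working Papers in Economics 945.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Myerson, R.B., 1998. Population uncertainty and Poisson games. *International Journal of Game Theory* 27, 375–392.

Otsubo, H., Rapoport, A., 2008. Vickrey's model of traffic congestion discretized. *Transportation Research Part B* 42, 873–889.

Rivera, T.J., Scarsini, M., Tomala, T., 2018. Efficiency of correlation in a bottleneck game. HEC Paris Research Paper 1289.

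Satsukawa, K., Wada, K., Iryo, T., 2024. Stability analysis of a departure time choice problem with atomic vehicle models. arXiv:2401.07455.

Vickrey, W.S., 1969. Congestion theory and transport investment. *American Economic Review* 59, 251–260.
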